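\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\diag}{\operatorname{diag}}

\title[Stable waves beyond the rightmost eigenvalue]{\bf The critical exponent $1/4$ for stable rotating waves in networks coupled by non-Hermitian chiral Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be the complex Gaussian chiral Dirac matrix with $\tau=0$ and $v=O(n)$ zero modes, scaled to have limiting spectral radius one. For a class of saturating phase-covariant nonlinearities $\vp$, we study the network $\dot z=-z+gX\vp(z)$ after the rightmost eigenvalue of $X$ has made its rest state unstable. Our main result is that, for bounded gains satisfying
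\[
g-1\ge A(\log n/n)^{1/4}
\]
with a large constant $A$, every rotating wave $e^{i\omega t}z$ is linearly unstable with probability tending to one. The exponent is sharp: for $n^{-1/2+\delta}\le g-1\le n^{-1/4-\delta}$, a stable rotating wave exists with probability tending to one, and its power has the Gumbel fluctuations of the rightmost eigenvalue. The main ingredient is a lower-tail estimate for the rightmost eigenvalue of the linearization at a wave. It holds down to the edge scale, up to a logarithm, and uses no joint eigenvalue density.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 34D20, 34F05.

\section{Introduction}

Since the work of May \cite{May}, the rightmost eigenvalue of a non-Hermitian random matrix has been studied because it decides the stability of a large randomly coupled system. For the complex Ginibre ensemble it is now understood in great detail. Its fluctuations are Gumbel \cite{Bender}, and this law is universal \cite{CEX}. Its upper large deviations were found in \cite{XZ}, and its lower large deviations very recently in \cite{Byun,WZ}.

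The corresponding model for two populations, each acting only on the other, is the chiral matrix of Osborn \cite{Osborn}. Put $m=n+v$. At maximal non-Hermiticity, $\tau=0$, let $\Phi,\Psi$ be independent $m\times n$ matrices with i.i.d. centered complex Gaussian entries of variance $1/n$, and set
\[
X=\Bigl(\frac nm\Bigr)^{1/4}\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.
\]
Let $\sigma_*$ be the rightmost eigenvalue of $X$. Extending \cite{AB} to arbitrary $v$, Ma and Meng \cite{MM} proved, with the exact rate of convergence, that
\begin{equation}\label{gumbel}
\PP\bigl(\sqrt{2s_n\log s_n}\,(\Re\sigma_*-1)-\gamma_n\le x\bigr)\longrightarrow e^{-e^{-x}},
\end{equation}
where $s_n=4nm/(n+m)$ and $\gamma_n=\frac12\log s_n-\frac54\log\log s_n-\log(2^{1/4}\pi)$.

These results locate the point at which a rest state loses stability. They do not say what replaces it, or how far the replacement survives. The mean-field theory of Sompolinsky, Crisanti and Sommers \cite{SCS} predicts that an infinite random network passes directly to chaos. Simulations of finite networks show an intermediate range of stable oscillations \cite{SCS,DCQS}. Kac--Rice methods have been used to count equilibria \cite{WT,FK} and stable equilibria \cite{BFK}. In \cite{BFK} the Jacobian is an elliptic Ginibre matrix, so its stability is a question about a Coulomb gas. The linearization of a network around an oscillation has no such description.

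In this paper we determine the exponent of the intermediate range for the oscillations that are born at the instability. Let $N=n+m$ and consider
\begin{equation}\label{network}
\dot z=-z+gX\vp(z),\qquad z\in\C^N,
\end{equation}
where $\vp(z)=zf(|z|^2)$ acts coordinatewise. Throughout, $f:[0,\infty)\to(0,\infty)$ is smooth, $\vp$ is bounded, and
\begin{equation}\label{assume}
f(0)=1,\quad f'(0)=-\tfrac12,\quad \ell(t):=-\frac{2tf'(t)}{f(t)}<1,\quad \ell'(t)>0 .
\end{equation}
The value of $f'(0)$ only fixes the unit of $z$. Examples are $z/\sqrt{1+|z|^2}$ and, after rescaling, $(z/|z|)\tanh|z|$. We assume $0\le v\le Kn$ for a fixed $K$. Both $v$ and $g$ may depend on $n$.

The rest state loses stability at $g=1/\Re\sigma_*$. A \textbf{rotating wave} is a solution $e^{i\omega t}z$ with $z\ne0$ and $\omega\in\mathbb R$; nonzero equilibria are included. Its \textbf{exponents} are the eigenvalues of the linearization in the rotating frame. Phase symmetry makes one exponent zero. The wave is \textbf{unstable} if some exponent has positive real part. It is \textbf{stable} if zero is simple and all other exponents have negative real parts, in which case its circle of phases attracts nearby solutions.

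Our main result concerns all rotating waves at once.

\begin{thm}\label{main}
For every $g_0>1$ there is $A=A(g_0,K,f)$ such that, if
\[
1+A\Bigl(\frac{\log n}{n}\Bigr)^{1/4}\le g\le g_0,
\]
then, with probability tending to one, every rotating wave of \eqref{network} is unstable.
\end{thm}

The second theorem shows that the exponent $1/4$ cannot be improved. Define the power $\mathcal P(z)$ by averaging $|z_i|^2$ within each of the two populations and taking the mean of the two averages.

\begin{thm}\label{sharp}
Fix $\delta\in(0,1/8)$ and suppose $n^{-1/2+\delta}\le g-1\le n^{-1/4-\delta}$. There is $c>0$ such that, with probability tending to one, \eqref{network} has a stable rotating wave with
\[
\omega=\frac{\Im\sigma_*}{\Re\sigma_*}+O(n^{-1/2-c}),\qquad
\mathcal P(z)=g\,\Re\sigma_*-1+O(n^{-1/2-c}).
\]
In particular, \eqref{gumbel} holds with $(1+\mathcal P(z))/g$ in place of $\Re\sigma_*$.
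\end{thm}

\begin{rmk}
The window of stable waves has width $n^{-1/4+o(1)}$, much larger than the Gumbel window. The reason is that saturation cancels the excess gain $g-1$ to first order. What remains is the defect in the Gaussian Poincar\'e inequality for $\vp$, which is of order $(g-1)^2$. It becomes visible when it exceeds the edge scale $n^{-1/2}$. We do not claim uniqueness in Theorem \ref{sharp}. Theorem \ref{main} does not exclude attractors of other kinds and does not prove chaos.
\end{rmk}

Our proof counts waves by the Kac--Rice formula, following \cite{WT,FK,BFK}. The Jacobian in that formula can be exponentially large, so we must show that stability is still more unlikely. This is Lemma \ref{tail}. If a wave is not unstable, the logarithmic modulus of its characteristic determinant is harmonic in the right half-plane. Poisson's formula, used as in Bode's sensitivity integral, then forces the determinant to be too large at one point outside the spectrum or too small at many frequencies. We exclude the first possibility by positive moments and the second by joint negative moments.

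The integral representations of these moments are standard; see \cite{Fy}. Our comparison with self-consistent Gaussian laws is in the spirit of \cite{BG}. For Theorem \ref{sharp} we follow the branch issuing from $\sigma_*$, as in global bifurcation theory \cite{Rab}, and control it by the same counting formula.

Section 2 contains the preliminary estimates, and Section 3 proves the theorems. The longer proofs of lemmas are given in Section 4.

We use the following conventions.

- Constants $c,C>0$ may depend on $K,f,g_0$, and on $\delta$ in the proof of Theorem \ref{sharp}. Further dependence is shown by subscripts or stated.

- An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every fixed $D$.

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

- $\Gamma_Q$ is the density of a centered circular complex Gaussian vector with covariance $Q$.

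\section{Preliminaries}

Let $I_1,I_2$ index the populations, of sizes $n_1=m$ and $n_2=n$. For $p\in\{1,2\}$ put $p'=3-p$. Write $z_{[p]}$ for the restriction of $z$ to $I_p$ and $\langle\cdot\rangle_p$ for the average over $I_p$. The nonzero entries of $X$ have variance $\varsigma=(nm)^{-1/2}$. Fix $C_0$ such that $\|X\|\le C_0$ w.o.p., and put $\eps=g-1$.

With $\mu=(1+i\omega)/g$, the equation of a rotating wave is
\begin{equation}\label{wave}
\mu z=X\vp(z).
\end{equation}
Set $t_i=|z_i|^2$ and
\[
a_i=f(t_i)+t_if'(t_i),\qquad b_i=z_i^2f'(t_i),\qquad
A_i=\begin{pmatrix}a_i&b_i\\ \bar b_i&a_i\end{pmatrix}.
\]
The matrix $A_i$ multiplies $(z_i,-\bar z_i)$ by $f(t_i)$ and $(z_i,\bar z_i)$ by $f(t_i)(1-\ell(t_i))$. Both numbers lie in $(0,1]$. On $\C^N\oplus\C^N$ let $\bX=X\oplus\bar X$, let $\bA$ act by $A_i$ at site $i$, and let $M_s=\diag(\mu+s,\bar\mu+s)$. Put
\[
B(s)=1-\bX\bA M_s^{-1},\qquad F(s)=\det B(s).
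\]
The exponents in the closed right half-plane are $g$ times the zeros of $F$ there. Define
\[
\begin{gathered}
\alpha=\bigl(\langle a^2\rangle_1\langle a^2\rangle_2\bigr)^{1/2},\qquad
\beta_p=\langle a^2+|b|^2\rangle_p,\qquad \beta=(\beta_1\beta_2)^{1/2},\\
d=\Bigl(\frac{\beta}{|\mu|^2}-1\Bigr)_+,\qquad
q_p(z)=\frac{\varsigma\|\vp(z_{[p']})\|^2}{|\mu|^2}.
\end{gathered}
\]

Let $\cZ$ be the set of $(z,\mu)$ such that
\[
\Re\mu\ge 1/g_0,\quad |\mu|\le C_0,\quad \|z\|^2\ge N^{-20},\quad
\|z_{[p]}\|\le g_0C_0\|\vp(z_{[p']})\|\quad(p=1,2).
\]
If $\|X\|\le C_0$, every solution of \eqref{wave} with $\Re\mu\ge1/g_0$ and $\|z\|^2\ge N^{-20}$ belongs to $\cZ$. On $\cZ$, the four norms $\|z_{[p]}\|$, $\|\vp(z_{[p]})\|$ are comparable, and
\[
\|z\|^2\le CN,\qquad cN^{-21}\le q_p(z)\le C,\qquad c\le\langle a^2\rangle_p\le\beta_p\le1 .
\]
Let $\PP_{z,\mu}$ be the Gaussian law of $X$ conditioned on \eqref{wave}. Call $z$ \emph{spread} if, for each $p$, no interval of length $N^{-30}$ contains $n_p/4$ of the numbers $t_i$, $i\in I_p$.

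We first state two moment estimates, whose proofs are postponed to Section 4.

\begin{lem}\label{positive}
Let $(z,\mu)\in\cZ$, $\Re s\ge0$ and $\varrho=\beta/\min(|\mu+s|^2,|\bar\mu+s|^2)$. If $\Delta$ is a minor of $B(s)$ of order at least $2N-2$, then for every fixed integer $k\ge1$,
\[
\E_{z,\mu}|\Delta|^{2k}\le N^{C_k}\exp\bigl(CkN(\varrho-1)_+^2\bigr).
\]
\end{lem}

Choose $\eta=e^{-C_1N}$, with $C_1$ so large that, whenever $\|X\|\le C_0$,
\begin{equation}\label{regular}
F_\eta(y):=\det\bigl(B(iy)^*B(iy)+\eta^2\bigr)\le |F(iy)|^2+e^{-N},\qquad y\in\mathbb R .
\end{equation}

\begin{lem}\label{negative}
Let $(z,\mu)\in\cZ$ with $z$ spread, and put
\[
\rho(y)=\max\Bigl\{\frac{\beta}{\max_\pm|\mu\pm iy|^2},\ \frac{\alpha}{|\mu+iy|^2}\Bigr\}.
\]
Fix $L\ge1$. If $|y_l|\le N^{4L}$ and the numbers $0,\pm y_1,\dots,\pm y_L$ are $N^{-4L}$-separated, then
\[
\E_{z,\mu}\prod_{l=1}^L F_\eta(y_l)^{-1}\le N^{C_L}\exp\Bigl(-cN\sum_{l=1}^L\bigl(1-\rho(y_l)^{-1}\bigr)_+^2\Bigr).
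\]
The constant $c$ does not depend on $L$.
\end{lem}

Next comes the counting formula. For $q=(q_1,q_2)$, let $\E_q$ be expectation over independent $z_i$ with density $\Gamma_{q_p}$ for $i\in I_p$. Write $q(z)\simeq q$ if $q_p(z)\le q_p\le(1+1/N)q_p(z)$ for both $p$.

\begin{lem}\label{count}
Let $\mathcal M$ be the line $\Re\mu=1/g$ or the whole plane, and let $k$ be its real dimension. For any Borel property $\mathcal A$ of $(z,\mu,X)$, the expected $k$-dimensional Hausdorff measure of the set of solutions of \eqref{wave} in $\cZ$ with $\mu\in\mathcal M$ and property $\mathcal A$ is at most
\[
N^C\sup_{\mu\in\mathcal M,\ q}\E_q\Bigl[\mathbf 1_{\{(z,\mu)\in\cZ,\ q(z)\simeq q\}}\,e^{CNd^2}\,\PP_{z,\mu}(\mathcal A)^{1/2}\Bigr].
\]
\end{lem}

\begin{proof}
When $z_{[1]},z_{[2]}\ne0$, the map $X\mapsto\mu z-X\vp(z)$ is affine and onto. Thus zero is almost surely a regular value of $(z,\mu)\mapsto\mu z-X\vp(z)$ on this set. The coarea formula gives the weighted Kac--Rice identity \cite[Chapter 6]{AW}: the expectation equals
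\[
\int_{\cZ,\ \mu\in\mathcal M}|\mu|^{-2N}\prod_p\prod_{i\in I_p}\Gamma_{q_p(z)}(z_i)\ \E_{z,\mu}[J\mathbf 1_{\mathcal A}]\,dz\,d\mu,
\]
where $J$ is the normal Jacobian. The derivative in $z$ is unitarily equivalent to $B(0)M_0$, and there are $k$ further columns, of norm $\|z\|$. By the Cauchy--Binet formula, $|\mu|^{-2N}J$ is at most $N^C$ times the sum of the moduli of the minors of $B(0)$ of order at least $2N-2$. Apply the Cauchy--Schwarz inequality and Lemma \ref{positive}. Finally, $N^C$ choices of $q$ suffice to cover $\cZ$ by the sets $\{q(z)\simeq q\}$. On each of them the Gaussian product is at most $e\prod_p\prod_{i\in I_p}\Gamma_{q_p}(z_i)$.
\end{proof}

We can now prove the lower-tail estimate. Its essential feature is the arbitrarily large constant $L$ in the exponent.

\begin{lem}\label{tail}
Let $(z,\mu)\in\cZ$ with $z$ spread and $\Re\mu=1/g$, where $1<g\le g_0$. Let $\mathcal S$ be the event that $\|X\|\le C_0$ and $F$ has no zero in $\{\Re s>0\}$. For every fixed $L$,
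\[
\PP_{z,\mu}(\mathcal S)\le N^{C_L}e^{-LND^2}
\]
holds with $D=d$. If $\alpha\ge1/g$, it also holds with $D=\eps$.
\end{lem}

\begin{proof}
We may assume $ND^2\ge1$. In the first case take $s_0=Cd$, with $C$ large, and in the second take $s_0=\eps-i\Im\mu$. In both cases $\varrho\le1$ at $s_0$, and $\rho\ge1+D/2$ on the interval $\mathcal I=\{|y-\Im s_0|\le cD\}$. Let $\nu$ be the Poisson measure of the right half-plane at $s_0$, viewed as a measure on $\mathbb R$. Then $\nu(\mathcal I)\ge c_1>0$.

Set $h(y)=\log|F(iy)|$ and $Y=c_2ND^2$, with $c_2$ small. Lemma \ref{positive} gives
\begin{equation}\label{outside}
\PP_{z,\mu}(\log|F(s_0)|>Y)\le N^{C_L}e^{-2LY}.
\end{equation}
Suppose that $\mathcal S$ occurs and $\log|F(s_0)|\le Y$. The rational function $F$ has no zeros or poles in the open right half-plane, and $F(\infty)=1$. Hence $\int h\,d\nu=\log|F(s_0)|\le Y$. Put
\[
\mathcal B=\{y\in\mathcal I:h(y)\le4Y/c_1\}\cup\{y:h(y)\le-Y\}.
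\]
Outside $\mathcal B$ we have $h\ge(4Y/c_1)\mathbf 1_{\mathcal I}-Y$, so $\int_{\mathcal B}(|h|+CY)\,d\nu\ge2Y$. The function $F$ has at most $2N$ zeros and $2N$ poles, all bounded. Therefore $\int h^2\,d\nu\le CN^2/\Re s_0\le CN^{5/2}$, and it follows that $\nu(\mathcal B)\ge N^{-3}$.

Sample $y_1,\dots,y_L$ independently from $\nu$. With probability at least $\frac12N^{-3L}$ they all lie in $\mathcal B$ and satisfy the hypotheses of Lemma \ref{negative}. If $c_2$ is small, \eqref{regular} gives
\[
F_\eta(y)^{-1}\exp\bigl(cN(1-\rho(y)^{-1})_+^2\bigr)\ge\tfrac12e^{2Y}\qquad(y\in\mathcal B),
\]
where $c$ is the constant of that lemma. Integrating Lemma \ref{negative} over the admissible tuples shows that the event under consideration has probability at most $N^{C_L}e^{-2LY}$. Add \eqref{outside}. Since $c_2$ is independent of $L$, the assertion follows by increasing $L$.
\end{proof}

The last three lemmas are needed only for Theorem \ref{sharp}, and are also proved in Section 4. The first describes the resolvent near the rightmost eigenvalue.

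\begin{lem}\label{edge}
For every $\iota>0$ there is $\iota'\in(0,\iota)$ such that, with $r=N^{-1/2-\iota'}$, the following event $\Omega$ has probability tending to one.
\begin{itemize}
\item[(1)] $\|X\|\le C_0$ and $1\le\Re\sigma_*\le|\sigma_*|\le1+N^{-1/2}\log N$.
\item[(2)] $\sigma_*$ is simple, and every other eigenvalue has real part less than $\Re\sigma_*-4r$.
\item[(3)] On $\mathcal R=\{\Re\lambda\ge\Re\sigma_*-3r,\ |\lambda-\sigma_*|\ge r/10\}$ we have $\|(\lambda-X)^{-1}\|_2\le N^{3/4+\iota}$, and the traces of both diagonal blocks of $(\lambda-X)^{-1}$ have modulus at most $N^{1+\iota}$.
\end{itemize}
\end{lem}

\begin{lem}\label{haar}
Consider $\bS\oplus V_1\oplus V_2\oplus\bar V_1\oplus\bar V_2$, where $\dim\bS=4$ and $\dim V_p\asymp N$. Let $\bU=1\oplus U_1\oplus U_2\oplus\bar U_1\oplus\bar U_2$ with independent Haar unitaries $U_p$. Suppose that the last four diagonal blocks of the deterministic matrices $G$ and $T$ are traceless, and that the first diagonal block of $T$ vanishes. Then for all $k,j\ge1$,
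\[
\E\|(G\bU T\bU^*)^kG\|_2^{2j}\le C_{k,j}\bigl(N^{-1}\|T\|^2\|G\|_2^2\bigr)^{kj}\|G\|_2^{2j}.
\]
\end{lem}

In the setting of Theorem \ref{sharp}, take $g_0=2$, $\iota=\delta/10$ and $\eps_*=N^{3\iota}\eps$. Define
\[
\kappa_p=\frac{\langle tf(t)\rangle_p}{\langle tf(t)^2\rangle_p}\ge1,\qquad \kappa=(\kappa_1\kappa_2)^{1/2},\qquad \widehat\mu=\kappa\mu .
\]
Call $(z,\mu)\in\cZ$ \emph{typical} if $|\mu-1|\le N^{-1/10}$, $\max t_i\le\eps_*$, and $|\langle t^2\rangle_p/\langle t\rangle_p^2-2|\le N^{-1/2+\iota}$ for both $p$. For such a pair, Taylor's formula gives
\begin{equation}\label{taylor}
\kappa_p=1+\langle t\rangle_p+O(\eps_*^2),\qquad \beta_p=1-2\langle t\rangle_p+O(\eps_*^2).
\end{equation}
We shall also use
\begin{equation}\label{scales}
\eps_*N^{1/4+2\iota}\le CN^{-5\iota},\qquad N^{2\iota}\eps_*^2=o(r),\qquad r=o(\eps).
\end{equation}

\begin{lem}\label{perturb}
Uniformly over typical $(z,\mu)$, the following implication holds w.o.p. under $\PP_{z,\mu}$. If $\Omega$ occurs and $|\widehat\mu-\sigma_*|\le r$, then $|\widehat\mu-\sigma_*|<r/10$; if in addition $\mathcal P(z)\ge\eps/2$, then the only zero of $F$ in $\{\Re s\ge0\}$ is a simple zero at the origin.
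\end{lem}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{main}}
We work on $\{\|X\|\le C_0\}$ and first remove waves with $\|z\|^2<N^{-20}$. Let $W=(n/m)^{1/2}\Psi^*\Phi$. Such a wave satisfies $\|(\mu-X)z\|\le CN^{-20}\|z\|$ and $\|z_{[2]}\|\ge c\|z\|$. Hence $s_{\min}(\mu^2-W)\le CN^{-20}$, where $s_{\min}$ is the least singular value.

A square Gaussian matrix with entry variance of order $1/N$ and any deterministic mean has $s_{\min}\le x$ with probability at most $CN^3x^2$. This follows by considering the distance of each column to the span of the others. In particular, $s_{\min}(\Phi)\ge N^{-2}$ with probability tending to one. Conditionally on such a $\Phi$, we get $\PP(s_{\min}(\mu^2-W)\le x)\le CN^7x^2$. A union bound over an $N^{-20}$-grid in the segment $\{\Re\mu=1/g,\ |\mu|\le C_0\}$ excludes these small waves.

Every remaining wave produces a circle of solutions in $\cZ$ of length at least $N^{-10}$. By Lemma \ref{count}, it suffices to prove, uniformly in $\mu$ and $q$, that
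\begin{equation}\label{target}
\E_q\Bigl[\mathbf 1_{\{(z,\mu)\in\cZ,\ q(z)\simeq q\}}e^{CNd^2}\PP_{z,\mu}(\mathcal S)^{1/2}\Bigr]\le N^Ce^{-cN\eps^4}.
\end{equation}
Indeed, $N\eps^4\ge A^4\log n$, and $A$ can be chosen last.

The densities of the $t_i$ are bounded by $CN^{21}$, so $z$ fails to be spread with probability at most $e^{-cN\log N}$. Since $d$ is bounded, these $z$ are negligible in \eqref{target}. Fix a small $\delta_0>0$. For spread $z$ with $d\ge\delta_0\eps^2$, use Lemma \ref{tail} with $D=d$. For spread $z$ with $d<\delta_0\eps^2$ and $\alpha\ge1/g$, use it with $D=\eps$. If $L$ is a sufficiently large constant, both contributions satisfy \eqref{target}. There remains the event
\begin{equation}\label{last}
q(z)\simeq q,\qquad \alpha<1/g,\qquad d<\delta_0\eps^2 .
\end{equation}

For a scalar $z$ with density $\Gamma_x$, put $u(x)=x^{-1}\E|\vp(z)|^2$ and $w(x)=\E(a^2+|b|^2)$. Since $\E\vp(z)=0$ and $\vp$ is not affine, the Gaussian Poincar\'e inequality is strict and gives $w(x)>u(x)$. Writing $f(t)=1-t/2+f_2t^2+O(t^3)$, we find
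\[
\begin{aligned}
u(x)&=1-2x+(\tfrac32+12f_2)x^2+O(x^3),\\
w(x)&=1-2x+(\tfrac52+12f_2)x^2+O(x^3).
\end{aligned}
\]
Consequently,
\begin{equation}\label{poincare}
w(x)/u(x)\ge1+cx^2,\qquad 0<x\le C .
\end{equation}

Let $\theta=c_3\eps^2$, with $c_3$ small. By Bernstein's inequality, outside an event of probability $Ce^{-cN\theta^2}$, each of $\langle|\vp|^2\rangle_p/q_p$, $\beta_p$ and $\langle a^2\rangle_p$ is within $\theta$ of its mean. Suppose this is so and the first two conditions in \eqref{last} hold. Since $\E_q\langle a^2\rangle_p\ge1-Cq_p$, the condition $\alpha<1/g$ forces $\max_pq_p\ge c\eps$. Moreover,
\[
|\mu|^4=\frac{\langle|\vp|^2\rangle_1\langle|\vp|^2\rangle_2}{q_1(z)q_2(z)}\le(1+N^{-1})^2\prod_p(u(q_p)+\theta).
\]
Together with \eqref{poincare}, this gives $d\ge c_4\eps^2$, where $c_4>0$ does not depend on $\delta_0$. For $\delta_0<c_4$, the contribution of \eqref{last} is therefore at most $C\exp\bigl((C\delta_0^2-cc_3^2)N\eps^4\bigr)$. Taking $\delta_0$ small proves \eqref{target}. \qed

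\subsection{Proof of Theorem \ref{sharp}}
Consider the solutions of \eqref{wave} in $\cZ$ satisfying
\begin{equation}\label{window}
|\mu-1|\le N^{-1/10},\qquad \|z\|^2\le N^{1+\iota}\eps,\qquad d\le N^{-1/2}.
\end{equation}
Call such a solution \emph{good} if it is typical and the implication in Lemma \ref{perturb} holds, and \emph{bad} otherwise. Under $\E_q$, w.o.p., $\max_{I_p}t_i\le N^\iota\langle t\rangle_p$ and the last condition of typicality holds. Also $e^{CNd^2}$ is bounded on \eqref{window}. By Lemmas \ref{count} and \ref{perturb}, the bad solutions have expected measure $O(N^{-D})$ for every $D$, for both choices of $\mathcal M$. Their phase circles have length at least $N^{-10}$. Thus, for any fixed $D$, the following hold with probability tending to one: $\Omega$ occurs; there is no bad solution with $\Re\mu=1/g$; and the bad solutions, modulo phase, have total length at most $N^{-D}$.

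Write $z=\sqrt h\,u$ with $\|u\|=1$ and $h\ge0$. Equation \eqref{wave} becomes $\mu u=X(f(h|u|^2)u)$. Almost surely its solutions with $\mu\ne0$, modulo phase, form a one-dimensional manifold. Its boundary, at $h=0$, consists of the eigenpairs of the simple nonzero eigenvalues of $X$. We set $\widehat\mu=\mu$ there. Follow the component starting at $\sigma_*$ as long as
\begin{equation}\label{tube}
\|z\|^2\le N^{1+\iota}\eps,\qquad d\le N^{-1/2},\qquad |\widehat\mu-\sigma_*|\le r,\qquad \Re\mu\ge1/g .
\end{equation}
These conditions define a compact set. Since $|\mu|\le|\widehat\mu|$, they imply \eqref{window}. The component must leave this set. Otherwise it would have a second boundary point in it, contrary to Lemma \ref{edge}(2).

At a good point satisfying \eqref{tube} we have $|\widehat\mu-\sigma_*|<r/10$. By \eqref{taylor},
\[
\frac{\beta}{|\mu|^2}=\frac{1+O(\eps_*^2)}{|\widehat\mu|^2}\le1+r,\qquad
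\mathcal P(z)=\frac{\Re\widehat\mu}{\Re\mu}-1+O(\eps_*^2)\le2\eps .
\]
Thus the first three inequalities in \eqref{tube} hold with a margin of at least $r/2$. The same is true if $\|z\|^2\le N^{-20}$. In that case $s_{\min}(\mu-X)\le CN^{-20}$, so $\mu\notin\mathcal R$, while $\widehat\mu=\mu+O(N^{-20})$.

Take the first point at which equality occurs in \eqref{tube}. Going backwards along the branch for a length of at most $2N^{-D}$, we meet a good point or a point with $\|z\|^2\le N^{-20}$. The functions in \eqref{tube} are $N^C$-Lipschitz along the part of the branch in $\cZ$. For large $D$, the equality must therefore be $\Re\mu=1/g$. We have found a rotating wave of \eqref{network}.

For this wave $\kappa=g\Re\widehat\mu\ge1+\eps-2r$, so $\|z\|^2\ge N^{-20}$. Hence it is good. Now \eqref{taylor} gives $\mathcal P(z)=g\Re\sigma_*-1+O(r)\ge\eps/2$, and Lemma \ref{perturb} shows that the wave is stable. Its frequency is $\omega=\Im\widehat\mu/\Re\widehat\mu$. The Gumbel limit follows from \eqref{gumbel}, because $r\sqrt{s_n\log s_n}\to0$. \qed

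\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{positive}]
We first remove the conditioning. Fix $X$ on the orthogonal complement of $\vp(z_{[1]})$ and $\vp(z_{[2]})$. The remaining part of $\bX$ has rank at most four. Hence $\Delta$ is a polynomial of degree at most four in the real and imaginary parts of the independent Gaussian vector $X\vp(z)$. For a polynomial $P$ of that degree in $2N$ standard Gaussians, the Hermite expansion gives $|P(x)|^2\le C(N+\|x\|^2)^4\E|P|^2$. The value prescribed by \eqref{wave} has $\|x\|^2\le CN$. It is thus enough to prove the bound for unconditioned $X$.

Conjugation by diagonal unitaries preserves the law of $X$ and changes the phases of the $b_i$ arbitrarily. We may therefore assume $|\sum_{I_p}a_ib_i|\le1$. With $R_i=A_iM_s^{-1}$, we then have
\begin{equation}\label{averages}
\langle R^*R\rangle_p\le\varrho_p,\quad \langle RR^*\rangle_p\le\varrho_p,\qquad
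\varrho_p=\frac{\beta_p+C/N}{\min(|\mu+s|^2,|\bar\mu+s|^2)} .
\end{equation}
Multiplying the $R_i$ by a positive constant on $I_1$ and by its inverse on $I_2$ conjugates $B(s)$ by a diagonal matrix. At the cost of a bounded factor, we can thus arrange $\varsigma n_1\varrho_1=\varsigma n_2\varrho_2=:\varrho'$, where $\varrho'\le\varrho+C/N$.

Represent $|F(s)|^{2k}$ as a Grassmann integral, with $2k$ flavors coupled to $X$ and $2k$ to $\bar X$. The corresponding $4k\times4k$ site matrices $\widehat R_i$ consist of $k$ copies of $R_i$ and $k$ copies of $\bar R_i$ with coordinates exchanged. They also satisfy \eqref{averages}. Put $\chi_j=\widehat R_j\psi_j$, and mark by primes the flavors coupled to $\bar X$. Averaging the block $I_p\times I_{p'}$ of $X$ produces
\[
\exp\Bigl(-\varsigma\sum_{l,l'=1}^{2k}\Bigl(\sum_{i\in I_p}\bar\psi_{il}\bar\psi'_{il'}\Bigr)\Bigl(\sum_{j\in I_{p'}}\chi_{jl}\chi'_{jl'}\Bigr)\Bigr).
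\]
Decouple this term by a $2k\times2k$ standard complex Gaussian matrix $G_p$, and put
\[
Q_p=\sqrt\varsigma\begin{pmatrix}0&G_p\\-G_p^T&0\end{pmatrix}.
\]
The Grassmann integral now factorizes over sites. The factor $Z_i$ at $i\in I_p$ is a Pfaffian, with $Z_i^2=\det(1-Q_p\widehat R_i^T\bar Q_{p'}\widehat R_i)$. The inequality $|\det(1-YZ)|^2\le\det(1+YY^*)\det(1+ZZ^*)$ gives
\[
|Z_i|^4\le\det\bigl(1+Q_p\widehat R_i^T\overline{\widehat R_i}Q_p^*\bigr)\det\bigl(1+\bar Q_{p'}\widehat R_i\widehat R_i^*Q_{p'}^T\bigr).
\]
By \eqref{averages} and the concavity of $\log\det$,
\[
\prod_i|Z_i|\le\prod_{p,j=1}^2\det\Bigl(1+\frac{\varrho'G_jG_j^*}{n_p}\Bigr)^{n_p/2}\le\prod_{j=1}^2\det\Bigl(1+\frac{\varrho'G_jG_j^*}{m}\Bigr)^m .
\]
For $x\ge0$ we have
\[
(1+\varrho'x/m)^m\le C\exp\bigl((1-N^{-1})x+CN(\varrho-1)_+^2\bigr).
\]
Integration over $G_1,G_2$ proves the bound for $F(s)$. A smaller minor inserts Grassmann variables at no more than four sites. Their factors are replaced by polynomials in $G_1,G_2$ and their conjugates, with bounded degrees and coefficients. Every site bound used above is at least one, so the same estimate applies.
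\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{negative}]
In this proof $C$ may depend on $L$, but $c$ may not.

\emph{Step 1: a self-consistent Gaussian integral.} Let $\Lambda$ be the $2L\times2L$ diagonal matrix with blocks $\diag((\mu+iy_l)^{-1},(\mu-iy_l)^{-1})$. Let $\mathcal J$ act on each block by $(x,x')\mapsto(\bar x',\bar x)$. For $w_i\in\C^{2L}$, put
\[
\Theta_i=a_i\Lambda w_i+b_i\mathcal J\Lambda w_i .
\]
For each $l$ use the identity
\[
\det(B^*B+\eta^2)^{-1}=\pi^{-2N}\int_{\C^{2N}}e^{-\|Bu\|^2-\eta^2\|u\|^2}du,
\]
and conjugate the second half of $u$. This gives
\[
\prod_lF_\eta(y_l)^{-1}=\pi^{-2LN}\int\exp\Bigl(-\sum_i\Bigl\|w_i-\sum_jX_{ij}\Theta_j\Bigr\|^2-\eta^2\|w\|^2\Bigr)dw .
\]
On $I_{p'}$ decompose $\Theta_j=\vp(z_j)\widehat k_p/\mu+\Theta_j^\perp$, where $\widehat k_p\in\C^{2L}$ and $\sum_j\overline{\vp(z_j)}\Theta_j^\perp=0$. Set
\[
\widehat Q_p=1+\varsigma\sum_{j\in I_{p'}}\Theta_j^\perp(\Theta_j^\perp)^* .
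\]
The expectation in the lemma equals
\begin{equation}\label{boson}
\int e^{-\eta^2\|w\|^2}\prod_p\prod_{i\in I_p}\Gamma_{\widehat Q_p}(w_i-z_i\widehat k_p)\,dw .
\end{equation}
Since $\widehat Q_p\ge1$, the region $\|w\|>\eta^{-2}$ contributes at most $\exp(CN^2-\eta^{-2}/2)$. On its complement, $\widehat Q$ and $\widehat k$ are bounded by $e^{CN}$.

Define the \emph{cell} with center $(Q,k)$ by
\[
(1-\tfrac3N)Q_p\le\widehat Q_p\le(1-\tfrac1N)Q_p,\qquad \|Q_p^{-1/2}(\widehat k_p-k_p)\|\le N^{-2}\quad(p=1,2).
\]
On a cell, the product in \eqref{boson} is at most $C\prod_p\prod_i\Gamma_{Q_p}(w_i-z_ik_p)$. The latter product is the density of a probability measure $\PP_{Q,k}$. The cell is also contained in the event
\[
\mathcal E=\Bigl\{\varsigma\sum_{i\in I_p}\widetilde\Theta_i\widetilde\Theta_i^*\le Q_{p'}\text{ for }p=1,2\Bigr\},\qquad
\widetilde\Theta_i=\Theta_i-\frac{\vp(z_i)k_{p'}}{\mu}\quad(i\in I_p).
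\]
Thus each cell contributes at most $C\PP_{Q,k}(\mathcal E)$.

\emph{Step 2: the contribution of one cell.} We claim that, for every center,
\begin{equation}\label{onecell}
\PP_{Q,k}(\mathcal E)\le C\exp\Bigl(-cN\sum_l(1-\rho(y_l)^{-1})_+^2\Bigr).
\end{equation}
Reveal the $L$ blocks of the vectors $w_i$ in order. Given the earlier blocks, the $l$-th blocks are independent Gaussians. Their covariance on $I_p$ is the Schur complement $S_p$ of the earlier blocks in the leading $2l\times2l$ submatrix of $Q_p$. Schur complements are monotone. Hence, on $\mathcal E$, if we project the two new columns of $(\widetilde\Theta_i)_{i\in I_p}$ off the earlier columns, $\varsigma$ times their Gram matrix is at most $S_{p'}$.

If the first expression in $\rho(y_l)$ is the larger, test this inequality by the trace, and put
\[
T_p=\operatorname{Tr}S_p,\qquad \vartheta_i=a_i^2+|b_i|^2,\qquad \lambda=\min_\pm|\mu\pm iy_l|^{-2}.
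\]
Otherwise test its first diagonal entry, and put $T_p=(S_p)_{11}$, $\vartheta_i=a_i^2$ and $\lambda=|\mu+iy_l|^{-2}$. Circularity removes the cross terms between the linear and antilinear parts of $\Theta_i$. In either case, the tested coordinates at site $i$ therefore have total variance at least $\lambda T_p\vartheta_i$. The two ratios
\[
\varsigma n_p\langle\vartheta\rangle_p\lambda T_p/T_{p'}\qquad(p=1,2)
\]
have product $\rho(y_l)^2$. Choose $p$ for which the ratio is at least $\rho(y_l)$.

After rescaling by $(\lambda T_p)^{-1/2}$, we have to bound the probability of
\[
\|\Pi x\|^2\le n_p\langle\vartheta\rangle_p/\rho(y_l).
\]
Here $\Pi$ is an orthogonal projection of real corank at most $8L$, and $x$ is a real Gaussian vector whose covariance $\Sigma$ is block diagonal, with block traces at least $\vartheta_i$. Whatever its mean,
\[
\E e^{-\theta\|\Pi x\|^2}\le\det(1+2\theta\Pi\Sigma\Pi)^{-1/2}.
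\]
Shrinking the blocks until their traces equal $\vartheta_i\le1$ only increases this bound. By interlacing, for $0\le\theta\le1$ it is at most $C\prod_i(1+2\theta\vartheta_i)^{-1/2}$. The conditional probability is thus at most
\[
C\exp\bigl(-\theta n_p\langle\vartheta\rangle_p(1-\rho(y_l)^{-1})+\theta^2n_p\bigr).
\]
Optimize in $\theta$ and multiply over $l$ to obtain \eqref{onecell}.

\emph{Step 3: only polynomially many cells matter.} All relevant values of $(\widehat Q,\widehat k)$ can be covered by $e^{CN}$ cells. Fix $C_2$ so large that those with $\PP_{Q,k}(\mathcal E)<e^{-C_2N}$ contribute negligibly. We show that every other center satisfies
\begin{equation}\label{tame}
\diag(Q_p)\le N^CQ_p,\qquad \|Q_p^{-1/2}k_p\|\le N^C .
\end{equation}

Since $z$ is spread and $\|z\|^2\le CN$, at least half the sites of $I_p$ have $N^{-30}\le t_i\le C$. Call them moderate. At these sites $a_i\ge c$ and $|b_i|\ge N^{-C}$. Let $\xi$ be a row vector with $\xi Q_{p'}\xi^*=1$. On $\mathcal E$ we have $\sum_{I_p}|\xi\widetilde\Theta_i|^2\le CN$, while
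\[
\operatorname{Var}(\xi\widetilde\Theta_i)=a_i^2\,\xi\Lambda Q_p\Lambda^*\xi^*+|b_i|^2\operatorname{Var}(\xi\mathcal J\Lambda w_i).
\]
If this variance exceeded $V$ at every moderate site, we would have $\PP_{Q,k}(\mathcal E)\le e^{CN}(1+2V)^{-n_p/4}$. It is therefore bounded by a constant at some moderate site. It follows that
\begin{equation}\label{invariant}
\Lambda Q_p\Lambda^*\le CQ_{p'},
\end{equation}
and that the variances at all sites are at most $N^C$. A Gaussian tail bound then gives $|\E\,\xi\widetilde\Theta_i|\le N^C$ for every $i\in I_p$.

By \eqref{invariant}, $\Lambda^2$ has bounded operator norm for the norm $\|x\|_{(p)}=\|Q_p^{-1/2}x\|$. Its diagonal entries are $N^{-C}$-separated from each other and from $\mu^{-2}$. By Lagrange interpolation, the coordinate projections and $(\mu^2\Lambda^2-1)^{-1}$ have operator norms at most $N^C$. This proves the first part of \eqref{tame}. For the second part, observe that
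\[
\E\widetilde\Theta_i=\vp(z_i)\Bigl(\Lambda k_p-\frac{k_{p'}}\mu-\frac{\ell(t_i)}2(\Lambda k_p+\mathcal J\Lambda k_p)\Bigr).
\]
There are two moderate sites with $|\ell(t_i)-\ell(t_j)|\ge cN^{-30}$. Eliminating the last term between them gives $\|\mu\Lambda k_p-k_{p'}\|_{(p')}\le N^C$. Using this for both $p$, together with \eqref{invariant}, we get $\|(\mu^2\Lambda^2-1)k_p\|_{(p)}\le N^C$. This proves \eqref{tame}.

All values in the remaining cells satisfy \eqref{tame}, with a larger $C$, and they can be covered anew by $N^C$ cells. Indeed, each diagonal entry has $O(N)$ possible dyadic sizes. After rescaling coordinates by the square roots of these sizes, all entries of $\widehat Q$ and $\widehat k$ are at most $N^C$ and need only be specified to precision $N^{-C}$. Summing \eqref{onecell} over this cover completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{edge}]
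We use the generalized Schur decomposition \cite{Osborn}. The matrix $W=(n/m)^{1/2}\Psi^*\Phi$ is unitarily similar to $YZ$, with $Y,Z$ upper triangular. Their strictly upper entries are independent Gaussians, of variances $1/n$ and $1/m$ respectively, and are independent of the diagonals. With $\lambda_j=Y_{jj}Z_{jj}$, the diagonals have density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j|Z_{jj}|^{2v}e^{-m|Z_{jj}|^2-n|Y_{jj}|^2}.
\]
The $\lambda_j$ form a determinantal process, and the nonzero eigenvalues of $X$ are their square roots.

The intensity $\mathbb K_n(\lambda,\lambda)$ is obtained from
\[
\mathbb K_\infty(\lambda)=\frac{2nm}\pi I_v(2\sqrt{nm}|\lambda|)K_v(2\sqrt{nm}|\lambda|)
\]
by keeping the first $n$ terms in the series for the Bessel function $I_v$. Uniform Bessel asymptotics \cite[Chapter 10]{Olver} give, for $c\le|\lambda|\le C$,
\[
\mathbb K_\infty(\lambda)=\frac{(1+o(1))\,nm}{\pi\sqrt{v^2+4nm|\lambda|^2}} .
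\]
For $k<n$, the ratio of term $k$ to term $k+j$ is at most $\exp(-2j\log|\lambda|+2j(j+1)/s_n)$. Choosing $j=\lfloor\frac12s_n\log|\lambda|\rfloor$ yields
\begin{equation}\label{intensity}
\mathbb K_n(\lambda,\lambda)\le CN\exp(-\tfrac12s_n\log^2|\lambda|),\qquad1\le|\lambda|\le C .
\end{equation}
In particular, $\max|\lambda_j|\le1+N^{-1/2}\log N$ w.o.p. By \eqref{gumbel},
\[
\Re\sigma_*=1+(1+o(1))\sqrt{\frac{\log s_n}{8s_n}}
\]
in probability. This proves (1).

Beyond this level, the eigenvalues of $X$ have imaginary parts $O(N^{-1/4}\log N)$. By \eqref{intensity}, their real parts have intensity at most $N^{1/2+o(1)}$, on an interval of length $N^{-1/2}\log N$. The two-point intensity is at most the product of the one-point intensities. The expected number of pairs with real parts within $4r$ is thus at most $N^{1/2+o(1)}r=o(1)$, which proves (2).

For (3), put $\zeta=\lambda^2$. By block inversion, it suffices to prove
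\begin{equation}\label{Wbounds}
\|(\zeta-W)^{-1}\|_2^2\le N^{3/2+\iota},\qquad \sum_j|\zeta-\lambda_j|^{-2}\le N^{1+\iota}.
\end{equation}
We need only treat points of a bounded deterministic $N^{-10}$-grid which are at distance at least $r/20$ from the $\lambda_j$ and satisfy $|\zeta|\ge1+2h_0$, where $h_0=c\sqrt{\log N/N}$. Set
\[
x_j=\Bigl(\frac1n+\frac1m\Bigr)\frac{\max(|\zeta|^2,|Y_{jj}|^2,|Z_{jj}|^2)}{|\zeta-\lambda_j|^2}.
\]

By \eqref{intensity}, the expected number of eigenvalues within $h_0$ of $\zeta$ is at most $N^{-c}$. Factorial moments and a union bound give a constant $K_0$, independent of $\iota'$, which bounds this number for all grid points with probability tending to one. Each such eigenvalue has $x_j\le CN^{2\iota'}$.

For the others, $x_j\le C/\log N$. Given $\lambda_j$, the variable $y=\log|Z_{jj}|^2$ has density proportional to $\exp(vy-me^y-n|\lambda_j|^2e^{-y})$. For $|\lambda_j|$ near one, its logarithm has second derivative at most $-cN$, and its mode is $O(\bigl||\lambda_j|-1\bigr|)$. So for a small fixed $\theta$, the maximum in $x_j$ is at most $1+C\theta$ w.o.p. whenever $|\zeta-\lambda_j|\le\theta$. In that neighborhood $(n^{-1}+m^{-1})\mathbb K_n\le(1+C\theta)/\pi$. Integrating $|\zeta-\lambda|^{-2}$ over the disc of radius $1+N^{-1/2}\log N$, and writing $\sum'$ for the sum over $|\zeta-\lambda_j|>h_0$, we obtain w.o.p.
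\[
\sideset{}{'}\sum x_j\le(\tfrac12+C\theta)\log N,\qquad\text{and hence}\qquad \sideset{}{'}\sum x_j^2\le C .
\]
Here we used the determinantal inequality $\E e^{\sum\psi(\lambda_j)}\le\exp\int(e^\psi-1)\mathbb K_n$, with $\psi$ equal to $\sqrt{\log N}$ times the deterministic upper bound for $x_j$ on this range. The second bound in \eqref{Wbounds} follows.

For the first, we adapt the recursion of Chalker and Mehlig \cite{CM}. Condition on the diagonals. Let $u$ be row $k$ of $(\zeta-YZ)^{-1}$, and put $w=uY$ and $H_j=\sum_{i\le j}(|u_i|^2/n+|w_i|^2/m)$. Then $H_k\le x_k$. For $j>k$,
\[
(\zeta-\lambda_j)u_j=\xi_j+Z_{jj}\xi_j',\qquad (\zeta-\lambda_j)w_j=Y_{jj}\xi_j+\zeta\xi_j',
\]
where $\xi_j=\sum_{i<j}w_iZ_{ij}$ and $\xi_j'=\sum_{i<j}u_iY_{ij}$. Given the earlier columns, these are independent Gaussians whose variances sum to $H_{j-1}$. Thus $H_j-H_{j-1}$ is a nonnegative Gaussian quadratic form with mean at most $x_jH_{j-1}$. For every integer $l\ge1$,
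\[
\E[H_j^l\mid\text{earlier columns}]\le H_{j-1}^l(1+x_j)^l\bigl(1+C_l\min(x_j,1)^2\bigr).
\]
By Markov's inequality, w.o.p.,
\[
\begin{aligned}
\|(\zeta-W)^{-1}\|_2^2&\le N^{1+\iota/2}\sum_kx_k\prod_{j>k}(1+x_j)\le N^{1+\iota/2}\prod_j(1+x_j)\\
&\le CN^{3/2+\iota/2+C\theta+2K_0\iota'}.
\end{aligned}
\]
Choosing $\theta$ and $\iota'$ small proves \eqref{Wbounds}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{haar}]
Expand in blocks, and in a basis of $\bS$. By the Weingarten formula \cite{CS}, an expectation involving $h$ Haar entries and $h$ conjugate entries is a bounded sum of terms. Each has a coefficient $O(N^{-h})$, one pairing of the indices adjacent to the $G$'s, and one pairing of those adjacent to the $T$'s. Each pairing splits its matrices into paths and cycles. Cycles of length one vanish by assumption.

The contraction of the $(2k+2)j$ factors $G$ is therefore at most $\|G\|_2^{(2k+2)j}$. Suppose that $j_1$ factors $T$ have one Haar index and $j_2$ have two. Then $j_1+j_2=2kj$ and $h=j_1/2+j_2$. There are at most $j_2/2$ cycles, so their contraction is at most $N^{j_2/2}\|T\|^{2kj}$, up to a constant. Since $N^{-h+j_2/2}=N^{-kj}$, the lemma follows.
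\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{perturb}]
\emph{Step 1: a matrix with an exact invariant plane.} Let $P$ be the orthogonal projection onto the span $S$ of $\vp(z_{[1]})$ and $\vp(z_{[2]})$, and let $V_p=\C^{I_p}\cap S^\perp$. Under $\PP_{z,\mu}$, the matrix $X-X_0:=(1-P)XP$ is deterministic, of rank at most two and norm $O(\eps_*)$. The plane $S$ is invariant under $X_0$, with eigenvalues $\pm\widehat\mu$. The law of $X_0$ is invariant under conjugation by $U(V_1)\times U(V_2)$. We condition on its orbit under this group.

Put $G_0(\lambda)=(\lambda-X_0)^{-1}$. By concentration for uniform unit vectors, w.o.p.,
\[
\|G_0(\lambda)(X-X_0)\|_2\le\eps_*N^{-1/2+\iota}\|G_0(\lambda)\|_2
\]
at all points of a bounded $N^{-10}$-grid. On $\Omega$, the resolvent identity and \eqref{scales} give $\|G_0(\lambda)\|_2\le CN^{3/4+\iota}$ and $\|G_0(\lambda)(X-X_0)\|=o(1)$. These bounds hold first at the grid points of $\mathcal R$, and then on all of $\mathcal R$. The two resolvents differ by rank at most two, so the traces of $G_0$ on $V_1$ and $V_2$ are $O(N^{1+\iota})$.

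No eigenvalue enters $\mathcal R$ along the segment from $X_0$ to $X$. Thus $X_0$ has exactly one eigenvalue with real part at least $\Re\sigma_*-3r$, and its distance from $\sigma_*$ is less than $r/10$. If $|\widehat\mu-\sigma_*|\le r$, this eigenvalue is $\widehat\mu$. This proves the first assertion.

\emph{Step 2: the reference linearization.} Assume now $\mathcal P(z)\ge\eps/2$. We count the zeros of $\det H(s)$, where $H(s)=M_s\bA^{-1}-\bX$, in
\[
\mathcal O=\{\Re s\ge0\}\cup\{|s|\le r\}.
\]
Put $\bS=S\oplus\bar S$, $\bP=P\oplus\bar P$ and $\bX_0=X_0\oplus\bar X_0$. Let $\mathbf K$ multiply population $p$ by $\kappa_p$, and let $E=\bA^{-1}-\mathbf K$. Define
\[
H_*=M_s\mathbf K-\bX_0,\qquad H_0=H_*+M_s\bP E\bP,\qquad \Delta=H-H_0 .
\]
All matrices $H_0+x\Delta$ with $0\le x\le1$ are invertible for $|s|\ge C$, so we consider bounded $s$. Then $\|\Delta\|=O(\eps_*)$ and $\bP\Delta\bP=0$. The diagonal entries of $A_i^{-1}$ are $1+t_i+O(t_i^2)$. By \eqref{taylor}, the normalized traces of $\Delta$ on $V_p$ and $\bar V_p$ are $O(\eps_*^2)$.

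Both $H_*$ and $H_0$ preserve $\bS$, and they differ only in their $\bS\times\bS$ blocks. After bounded rescalings of the populations, $H_*$ is the direct sum of $\widehat\mu+\kappa s-X_0$ and the complex conjugate of $\widehat\mu+\kappa\bar s-X_0$. By Step 1, its complementary block is invertible throughout $\mathcal O$.

Use the basis of $\bS$ formed by the $\vp(z_{[p]})$ and their conjugates, and divide the rows of population $p$ by $\kappa_pM_0$. The two eigenvector relations for $A_i$ show that the restriction of $H_0$ becomes
\[
\begin{pmatrix}T_1&-1\\-1&T_2\end{pmatrix},\qquad T_p=(1+sM_0^{-1})(1+e_p\Pi).
\]
Here $\Pi$ is the projection onto $(1,1)\in\C^2$, and
\[
1+e_p=\frac{\langle tf/(1-\ell)\rangle_p}{\langle tf\rangle_p},\qquad e_p\asymp\langle t\rangle_p .
\]
For $H_*$ the same formula holds with $e_p=0$. Set $e=e_1+e_2+e_1e_2$, so that $e\gg r$. For small $s$,
\[
T_1T_2-1=2s+e\Pi+O\bigl(|s|(|s|+N^{-1/10})\bigr),
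\]
and likewise in the opposite order. For bounded $s$, both products equal $(1+s)^2+o(1)$. Since $|2s+e|\ge\max(|s|,e/2)$ on $\mathcal O$, the determinant of $H_0$ has exactly one zero in $\mathcal O$, counted with multiplicity. Block inversion also gives, on $\partial\mathcal O$,
\begin{equation}\label{finite}
\|(H_0|_{\bS})^{-1}\|\le C/r,\qquad \|(H_0|_{\bS})^{-1}(H_0-H_*)\|\le C .
\end{equation}
For the second bound, note that each nonzero block of $H_0-H_*$ is $e_p(\Pi+O(|s|))$ and that $\|(T_pT_{p'}-1)^{-1}\Pi\|\le C/e$.

\emph{Step 3: no zero crosses $\partial\mathcal O$.} Fix $s\in\partial\mathcal O$ and $x\in[0,1]$. The discs of radius $r/2$ about $\widehat\mu+\kappa s$ and $\widehat\mu+\kappa\bar s$ lie in $\mathcal R$. From now on we use only the Hilbert--Schmidt and trace bounds for $G_0$ on these discs. They depend only on the orbit of $X_0$, so the Haar rotation remains available.

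We center the perturbation as in the coherent potential method. Let $\mathfrak A$ be the algebra of block diagonal matrices that are arbitrary on $\bS$ and scalar on each of $V_1,V_2,\bar V_1,\bar V_2$. Let $\mathfrak p$ be the Hilbert--Schmidt projection onto $\mathfrak A$. For $\Sigma\in\mathfrak A$ with $\|\Sigma\|\le N^{-\iota}r$, put $G_\Sigma=(H_0+\Sigma)^{-1}$.

Extend the four scalars of $\Sigma$ to the whole populations, obtaining $\Sigma'$. Then $H_*+\Sigma'$ has the description given in Step 2, with spectral parameters shifted by $o(r)$. It differs from $H_0+\Sigma$ only in the $\bS\times\bS$ block, and \eqref{finite} shows that $G_\Sigma(H_*+\Sigma')$ is bounded. Consequently,
\[
\|G_\Sigma\|_2\le CN^{3/4+\iota},\qquad \|D_\Sigma\|\le CN^\iota,\quad\text{where }D_\Sigma=(1-\bP)\,\mathfrak p(G_\Sigma).
\]
Put $T=(x\Delta-\Sigma)\bigl(1+D_\Sigma(x\Delta-\Sigma)\bigr)^{-1}$. The continuous map $\Sigma\mapsto\Sigma+\mathfrak p(T)$ takes values of norm $O(N^\iota\eps_*^2)$. By \eqref{scales} and Brouwer's theorem, we can choose $\Sigma$ with $\mathfrak p(T)=0$. This choice and $T$ do not depend on the Haar rotation. With $G=G_\Sigma-D_\Sigma$, we have
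\[
H_0+x\Delta=G_\Sigma^{-1}(1+GT)\bigl(1+D_\Sigma(x\Delta-\Sigma)\bigr).
\]

Lemma \ref{haar} applies to $G$ and $T$, and $N^{-1/2}\|T\|\|G\|_2\le N^{-\iota}$ by \eqref{scales}. For some $k$ depending only on $\iota$, we therefore have $\|(GT)^k\|\le1/2$ w.o.p. It follows that $\|(H_0+x\Delta)^{-1}\|\le N^C$ w.o.p. A union bound over a polynomially fine grid extends invertibility to all $x\in[0,1]$ and $s\in\partial\mathcal O$. By the argument principle, $\det H$ has exactly one zero in $\mathcal O$. Phase symmetry places this zero at the origin.
\end{proof}

\end{document}
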